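# Sequential semicontinuity of bifunctions and an independence result for Ky Fan's minimax inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche proved in $\mathbb R^n$ that the existence theorems of Ky Fan and of Bianchi and Schaible need semicontinuity only along sequences converging to points of the coercivity set. We ask in which spaces these two results remain true. It suffices that all compact sets be sequential. We show that, for quasi-complete locally convex spaces, the necessity of this condition is independent of ZFC, provided the Proper Forcing Axiom is consistent. Under that axiom, every nonsequential compact convex set in a locally convex space carries a skew-symmetric, concave–convex, sequentially semicontinuous bifunction without an equilibrium. Under Ostaszewski's principle ♣, both results hold in a weak\* dual space whose unit ball is not even countably tight. The same space gives, under ♣, a negative answer to Pol's question on Corson's property (C). An application to bilevel equilibrium problems is included.

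**Keywords** Equilibrium problem · Ky Fan inequality · Sequential semicontinuity · Pseudomonotonicity · Countable tightness · Property (C)

**Mathematics Subject Classification** 49J35 · 90C33 · 46B26 · 54D55 · 03E35

## 1 Introduction

Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space $X$. Given $\theta:C\times C\to\mathbb R$ vanishing on the diagonal, we study the equilibrium problem

$$\text{find } x^*\in C \text{ such that } \theta(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$

The two basic existence results are Ky Fan's minimax inequality [8] and the theorem of Bianchi and Schaible for pseudomonotone bifunctions [5]. For $X=\mathbb R^n$, Alleche [1, Theorems 1 and 2] proved both with semicontinuity required only along sequences whose limits lie in a compact coercivity set. He attributed the restriction on $X$ to his use of the Fréchet–Urysohn property. He also singled out the viscosity principle of [6] for further study because it is stated in topological vector spaces.

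This raises the question of which spaces allow semicontinuity in these theorems to be tested by sequences. The distinction matters because tools such as Fatou's lemma give only sequential semicontinuity. For fixed point problems, sequences are known to suffice on weakly compact convex subsets of metrizable locally convex spaces [2], but not on all compact convex sets [4].

The expected answer is that the compact subsets of $X$ must be *sequential*, meaning that their sequentially closed subsets are closed. This condition is easily seen to be sufficient (Proposition 1). Our main results concern its necessity.

1. In ZFC, we construct an unsolvable problem on every compact convex subset of a locally convex space which fails a convex form of countable tightness. The bifunction is skew-symmetric and concave–convex, and it satisfies the hypotheses of both existence theorems (Theorem 1).
2. Under the Proper Forcing Axiom (PFA), this construction and a theorem of Martínez-Cervantes and Poveda [13] show that the expected answer is correct for all quasi-complete locally convex spaces (Theorem 2).
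3. Under Ostaszewski's principle ♣, the expected answer is false. Both existence theorems hold in a weak\* dual space whose unit ball is not countably tight (Theorem 3).

The third result is the central one. Its proof cannot follow the usual pattern, because the sets $\{x:\theta(x,y)\ge0\}$ need be neither closed nor convex. We use instead the convexity of the sets of improving points $y$ to choose such points with small coordinates. The space is constructed so that suitable sequences of vectors with small coordinates have limits of small norm.

The example also bears on a question going back to Pol [15] and recorded as open in [13]: does Corson's property (C) imply countable tightness of the dual ball? Under ♣ our space is a counterexample. We are not aware of an earlier one.

Section 2 contains the sufficient condition and the first two results, and Section 3 contains the third. Section 4 treats the penalty function method.

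## 2 On sequential semicontinuity of equilibrium bifunctions

All vector spaces are real and Hausdorff. A *coercive problem* in $X$ is a triple $(C,K,\theta)$, where $C$ and $\theta$ are as above, $K\subset C$ is compact, and some $y_0\in K$ satisfies

$$\theta(x,y_0)<0\quad\forall x\in C\setminus K.$$

This requirement is void when $C=K$.

Following [1], we call $f:C\to\mathbb R$ *sequentially upper semicontinuous on $K$ with respect to $C$* if $\limsup_n f(x_n)\le f(x)$ whenever $x_n\in C$ and $x_n\to x\in K$. The lower version is obtained by changing signs. We call $f$ *upper hemicontinuous on $K$ with respect to $C$* if

$$\liminf_{t\downarrow0}f(x+t(z-x))\le f(x)\quad\forall x\in K,\ z\in C.$$

A quasiconvex function $f$ is *explicitly quasiconvex* if $f(x)<f(y)$ implies $f(tx+(1-t)y)<f(y)$ for $0<t<1$. Finally, $\theta$ is *pseudomonotone* if $\theta(x,y)\ge0$ implies $\theta(y,x)\le0$.

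A coercive problem will be called

1. a *Ky Fan problem* if $\theta$ is quasiconvex in its second variable, and sequentially upper semicontinuous in its first variable on $K$ with respect to $C$;
2. a *Bianchi–Schaible problem* if $\theta$ is pseudomonotone, explicitly quasiconvex in its second variable and, on $K$ with respect to $C$, upper hemicontinuous in its first variable and sequentially lower semicontinuous in its second.

We say that $X$ has property **(KF)**, respectively **(BS)**, if every problem of the first, respectively second, kind in $X$ has a solution. These are the assertions of [1, Theorems 1 and 2] with $X$ in place of $\mathbb R^n$. Requiring $C$ to be closed, as in [1], would change none of our results.

The next two lemmas isolate the classical part of the argument.

**Lemma 1** *Let $(C,K,\theta)$ be a Ky Fan problem (resp. a Bianchi–Schaible problem), and let $F\subset C$ be a finite set containing $y_0$. Then some $x\in K\cap\operatorname{conv}F$ satisfies $\theta(x,y)\ge0$ (resp. $\theta(y,x)\le0$) for all $y\in F$.*

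*Proof* The polytope $P=\operatorname{conv}F$ is compact and metrizable. For $y\in F$, let $P_y$ be the closure of $\{x\in P:\theta(x,y)\ge0\}$. Quasiconvexity gives $\operatorname{conv}F'\subset\bigcup_{y\in F'}P_y$ for every $F'\subset F$. By the KKM lemma [7], the sets $P_y$ have a common point $x$, and $x\in P_{y_0}\subset K$.

For each $y\in F$, there is a sequence $x_n\to x$ in $P$ with $\theta(x_n,y)\ge0$. In the first case we apply upper semicontinuity at $x$. In the second case $\theta(y,x_n)\le0$, and we apply lower semicontinuity at $x$. ∎

**Lemma 2** *In a Bianchi–Schaible problem, every $x\in K$ such that $\theta(z,x)\le0$ for all $z\in C$ is a solution.*

*Proof* Let $y\in C$ and $z=x+t(y-x)$, with $0<t<1$. Suppose $\theta(z,y)<0$. Then $\theta(z,z)<0$, by quasiconvexity if $\theta(z,x)<0$ and by explicit quasiconvexity if $\theta(z,x)=0$. This is impossible, so $\theta(z,y)\ge0$. Hemicontinuity now gives $\theta(x,y)\ge0$. ∎

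**Proposition 1** *Every Ky Fan problem and every Bianchi–Schaible problem whose coercivity set $K$ is sequential has a solution.*

*Proof* Consider the sets $\{x\in K:\theta(x,y)\ge0\}$ in the first case and $\{x\in K:\theta(y,x)\le0\}$ in the second. They are sequentially closed, hence compact. By Lemma 1 they have the finite intersection property, so they have a common point. It is a solution, by Lemma 2 in the second case. ∎

This covers metrizable spaces and the weak topology of every Banach space. It also covers the weak\* dual of the Johnson–Lindenstrauss space, whose ball is sequential but not Fréchet–Urysohn [12].

We turn to necessary conditions. A space is *countably tight* if every point in the closure of a set lies in the closure of a countable subset of it. Sequential spaces are countably tight. A set is *$\omega$-closed* if it contains the closure of each of its countable subsets.

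We call a compact convex set $K$ *convexly tight* if all its $\omega$-closed convex subsets are closed. Equivalently,

$$\overline A=\bigcup\{\overline D: D\subset A\text{ countable}\}\qquad\text{for every convex }A\subset K. \tag{1}$$

Indeed, the right-hand side is always convex and $\omega$-closed.

The bifunction in the next theorem is modelled on the classical game in which the player naming the larger number wins. Distances to a chain of convex sets let us regard each point of $K$ as a mixed strategy in an ordinal version of that game.

**Theorem 1** *Let $K$ be a compact convex subset of a locally convex space, and suppose that $K$ is not convexly tight. Then there is a bounded bifunction $\theta:K\times K\to\mathbb R$ such that*

1. *$\theta(x,y)=-\theta(y,x)$ for all $x,y\in K$;*
2. *$\theta(x,\cdot)$ is convex, continuous on segments and sequentially lower semicontinuous, for every $x\in K$;*
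3. *$\sup_{x\in K}\inf_{y\in K}\theta(x,y)<0$.*

*In particular, $(K,K,\theta)$ is both a Ky Fan problem and a Bianchi–Schaible problem, and it has no solution.*

*Proof* **Step 1: a chain of convex sets.** Let $A\subset K$ be convex and $\omega$-closed but not closed, and pick $p\in\overline A\setminus A$. The traces on $A$ of the closed convex neighborhoods of $p$ have the finite intersection property and empty intersection. Choose a family $(V_\alpha)_{\alpha<\lambda}$ of such neighborhoods, of least cardinality $\lambda$, whose traces have empty intersection. Then $\lambda$ is infinite. The sets

$$A_\alpha=A\cap\bigcap_{\beta\le\alpha}V_\beta\qquad(\alpha<\lambda)$$

are nonempty, convex, $\omega$-closed and decreasing, and their intersection is empty.

The cofinality of $\lambda$ is uncountable. Otherwise, take an increasing cofinal sequence $(\alpha_n)$ and points $a_n\in A_{\alpha_n}$. Any cluster point of $(a_n)$ would belong to all the $A_\alpha$.

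**Step 2: distance functions.** Let $|\cdot|$ be the norm on $\operatorname{span}(K-K)$ whose unit ball is $K-K$. For $x\in K$, put

$$d_\alpha(x)=\inf_{a\in A_\alpha}|x-a|\quad(\alpha<\lambda),\qquad d_\lambda(x)=1,$$

and $d_\alpha^-(x)=\sup_{\beta<\alpha}d_\beta(x)$ for $\alpha\le\lambda$, with $d_0^-=0$. These functions take values in $[0,1]$ and increase with $\alpha$. They are convex and $1$-Lipschitz for $|\cdot|$.

Their sublevel sets are $\omega$-closed. It suffices to check this for $d_\alpha$ with $\alpha<\lambda$. If $d_\alpha\le t$ on a countable set $D$, there is a countable $D'\subset A_\alpha$ such that

$$D\subset\overline{D'}+(t+1/n)(K-K)\qquad\forall n\ge1.$$

The sets on the right are compact and $\overline{D'}\subset A_\alpha$, so $d_\alpha\le t$ on $\overline D$. In particular, all the $d_\alpha$ and $d_\alpha^-$ are sequentially lower semicontinuous.

Set $f=d_\lambda^-$. If $\alpha<\lambda$ and $d_\alpha(x)=0$, then $x$ is the limit of a sequence in $A_\alpha$, so $x\in A_\alpha$. Hence $f>0$ on $K$. Moreover $\inf_Kf>0$, because a cluster point of a minimizing sequence is a minimizer, the sublevel sets being $\omega$-closed.

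The numbers $\inf_{A_\alpha}f$ increase with $\alpha$. Since $\lambda$ has uncountable cofinality, there are $\gamma<\lambda$ and $m>0$ such that

$$\inf_{A_\alpha}f=m\qquad(\gamma\le\alpha<\lambda). \tag{2}$$

**Step 3: the bifunction.** Put $p_x(\alpha)=d_\alpha(x)-d_\alpha^-(x)$ for $\alpha\le\lambda$. Transfinite induction gives

$$\sum_{\beta<\alpha}p_x(\beta)=d_\alpha^-(x),\qquad \sum_{\beta\le\alpha}p_x(\beta)=d_\alpha(x).$$

Thus $p_x$ is a countably supported probability on $[0,\lambda]$. Define

$$g(x,y)=\sum_{\beta<\alpha}p_x(\alpha)p_y(\beta)-\sum_{\beta>\alpha}p_x(\alpha)p_y(\beta)
=\sum_{\alpha\le\lambda}p_x(\alpha)\bigl(d_\alpha^-(y)+d_\alpha(y)-1\bigr).$$

The first expression shows that $g$ is skew-symmetric. The second shows that $g(x,\cdot)$ is convex, $2$-Lipschitz and, by Fatou's lemma, sequentially lower semicontinuous. Therefore

$$\theta(x,y)=g(x,y)+2d_\gamma(y)-2d_\gamma(x)$$

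is bounded and has properties 1 and 2.

Let $a\in A_\gamma$. Choose $\beta\in[\gamma,\lambda)$ above every $\alpha<\lambda$ with $p_a(\alpha)>0$. If $y\in A_\beta$, then $d_\alpha(y)=0$ for all $\alpha\le\beta$, and so

$$g(a,y)=-f(a)+(1-f(a))f(y).$$

By (2), the infimum of this expression over $y\in A_\beta$ is at most $-m+(1-m)m=-m^2$. Since $d_\gamma$ vanishes on $A_\beta$ and $g$ is $2$-Lipschitz in its first variable, every $x\in K$ satisfies

$$\inf_{y\in K}\theta(x,y)\le-m^2+2|x-a|-2d_\gamma(x).$$

Taking the infimum over $a\in A_\gamma$ gives $\inf_y\theta(x,y)\le-m^2$, which proves property 3. ∎

*Example 1* If $\Gamma$ is uncountable, the countably supported points of $[0,1]^\Gamma$ form a proper dense convex subset which is $\omega$-closed. Hence $\mathbb R^\Gamma$ has neither (KF) nor (BS).

A Banach space has Corson's *property (C)* if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. We use the following two known results.

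- **Pol [15].** A Banach space has property (C) if and only if its dual unit ball, with the weak\* topology, satisfies (1).
- **Martínez-Cervantes and Poveda [13].** Under PFA, the dual unit ball of every Banach space with property (C) is weak\* sequential.

The second is a convex counterpart of Balogh's theorem that, under PFA, countably tight compact spaces are sequential [3]. To apply it to arbitrary compact convex sets, we adapt the usual argument for the tightness of a product.

**Lemma 3** *Let $K$ be a nonempty convexly tight compact convex subset of a locally convex space. Then the Banach space $\operatorname{Aff}(K)$ of continuous affine functions on $K$ has property (C).*

*Proof* Convex tightness passes to closed convex subsets. It also passes to continuous affine images, as one sees by taking preimages.

We show that it passes to a product $K_1\times K_2$. Suppose that $A\subset K_1\times K_2$ is convex and $\omega$-closed and that $(x,y)\in\overline A\setminus A$. The section $A_x=\{z:(x,z)\in A\}$ is convex and $\omega$-closed, hence closed. Choose a closed convex neighborhood $V$ of $y$ disjoint from $A_x$.

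The projection of $A\cap(K_1\times V)$ to $K_1$ is convex. It is $\omega$-closed, because any countable subset of it lifts to a countable set whose closure is compact and contained in $A\cap(K_1\times V)$. The projection is therefore closed, so it contains $x$. This contradicts the choice of $V$.

Now let $\delta_x$ denote evaluation at $x$, and fix $x_0\in K$. By the Hahn–Banach and Riesz theorems and the existence of barycenters, every element of the dual ball of $\operatorname{Aff}(K)$ has the form $a\delta_x-b\delta_y$, with $a,b\in[0,1]$ and $x,y\in K$. We have

$$a\delta_x-b\delta_y=\delta_{ax+(1-a)x_0}-\delta_{by+(1-b)x_0}+(a-b)\delta_{x_0}.$$

So the dual ball is a closed convex subset of a continuous affine image of $K\times K\times[-1,1]$. It is convexly tight, and Pol's theorem applies. ∎

**Theorem 2** *Assume PFA. Every nonsequential compact convex subset of a locally convex space carries a bifunction with the properties listed in Theorem 1. Consequently, for a quasi-complete locally convex space $X$, the following are equivalent:*

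1. *$X$ has (KF);*
2. *$X$ has (BS);*
3. *every compact subset of $X$ is sequential.*

*Proof* Suppose that $K$ is convexly tight. By Lemma 3 and [13], the dual ball of $\operatorname{Aff}(K)$ is sequential. The map $x\mapsto\delta_x$ embeds $K$ as a closed subset of this ball, so $K$ is sequential. The first assertion now follows from Theorem 1.

Thus each of conditions 1 and 2 makes every compact convex subset of $X$ sequential. In a quasi-complete space the closed convex hull of a compact set is compact, and condition 3 follows. The converse implications are Proposition 1. ∎

## 3 Existence of solutions without countable tightness

We begin with a ZFC lemma which will replace the extraction of a finite subcover. It is in the spirit of selection theorems with values in reflexive spaces, see [10]. No separation axiom is required of the domain.

**Lemma 4** *Let $\Omega$ be a countably compact topological space and $H$ a Hilbert space. For $x\in\Omega$, let $T(x)\subset H$ be nonempty and convex. Suppose that $\{x:y\in T(x)\}$ is open for every $y\in H$. Then, for every $\varepsilon>0$, there is a finite set $R\subset H$ such that*

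$$\operatorname{dist}(R,T(x))<\varepsilon\quad\forall x\in\Omega.$$

*Proof* For $z\in H$, the function $g_z(x)=\operatorname{dist}(z,T(x))$ is upper semicontinuous. Hence

$$N(R)=\{x\in\Omega:g_z(x)\ge\varepsilon\ \ \forall z\in R\}$$

is closed for every $R\subset H$. Suppose that $N(R)\ne\emptyset$ for every finite $R$. By countable compactness, the same holds for every countable $R$, and $g_0$ attains a maximum $M(R)$ on $N(R)$.

The number $M(R)$ decreases as $R$ increases. Taking a countable union, we find a countable $R_0$ at which $M$ attains its infimum $t$ over all countable sets. Put

$$A=\{x\in N(R_0):g_0(x)\ge t\}.$$

This set is closed, and $g_0=t$ on it. It meets $N(R)$ for every finite $R$, because $M(R_0\cup R)=t$.

For $x\in A$, let $p(x)$ be the element of least norm of $\overline{T(x)}$. The projection inequality gives

$$\|y-p(x)\|^2\le\|y\|^2-t^2\qquad(x\in A,\ y\in T(x)).$$

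Given $x\in A$ and $\eta>0$, choose $y\in T(x)$ with $\|y\|^2<t^2+\eta^2$. For all $x'\in A$ near $x$ we have $y\in T(x')$, and hence $\|p(x')-p(x)\|<2\eta$. So $p$ is continuous on $A$.

It follows that $p(A)$ is a countably compact metric space, hence totally bounded. Choose a finite $R$ with $\operatorname{dist}(p(x),R)<\varepsilon$ for all $x\in A$. Then $A\cap N(R)=\emptyset$, a contradiction. ∎

We now describe the spaces. Intervals of ordinals carry the order topology. A *sign system* is a family of functions $s_\alpha:[0,\alpha]\to\{-1,1\}$, $\alpha<\omega_1$, such that

$$s_\alpha s_\beta\ \text{ is continuous on }[0,\beta]\qquad\text{whenever }\beta<\alpha. \tag{3}$$

The functions $s_\alpha$ themselves need not be continuous. Such a system describes a two-to-one perfect preimage of $\omega_1$. These preimages, and the use of guessing principles to twist them, are familiar in set-theoretic topology; see [9].

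Given a sign system, put

$$E_\alpha=\{f\in\ell_\infty(\omega_1): f(\xi)=0\text{ for }\xi>\alpha,\ \ fs_\alpha\text{ is continuous on }[0,\alpha]\}.$$

By (3), and since the intervals $[0,\alpha]$ are clopen, the spaces $E_\alpha$ increase with $\alpha$. Their union $E$ is closed in $\ell_\infty(\omega_1)$, because every sequence in $E$ lies in one $E_\alpha$. Also by (3),

$$f1_{[0,\alpha]}\in E_\alpha\qquad(f\in E,\ \alpha<\omega_1). \tag{4}$$

**Lemma 5** *The dual of $E$ is isometric to $\ell_1(\omega_1)$ under the pairing $\langle f,x\rangle=\sum_\xi f(\xi)x(\xi)$. Let $B$ be its unit ball with the weak\* topology, and put*

$$B_\alpha=\{x\in B:x(\xi)=0\text{ for }\xi>\alpha\}.$$

1. *Each $B_\alpha$ is compact and metrizable, and every countable subset of $B$ lies in some $B_\alpha$. In particular, $B$ is sequentially compact.*
2. *$B$ is not countably tight.*

*Proof* Multiplication by $s_\alpha$ identifies $E_\alpha$ with the continuous functions on the countable compact space $[0,\alpha]$. Hence $E_\alpha$ is separable and $E_\alpha^*=\ell_1([0,\alpha])$. The restrictions of a functional on $E$ to the spaces $E_\alpha$ are represented by compatible vectors, whose norms are bounded by that of the functional. This identifies $E^*$ isometrically with $\ell_1(\omega_1)$.

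By (4), the topology of $B_\alpha$ is the weak\* topology of the ball of $E_\alpha^*$. Since elements of $\ell_1(\omega_1)$ have countable support, assertion 1 follows.

Let $e_\xi$ denote the unit vectors, and put $Z=\{\pm e_\xi:\xi<\omega_1\}$. Every $f\in E$ vanishes eventually, so $0\in\overline Z$. On the other hand, $Z\cap B_\alpha$ is the image of $[0,\alpha]\times\{-1,1\}$ under the continuous map $(\xi,t)\mapsto t\,s_\alpha(\xi)e_\xi$. It is therefore compact. So $0$ is not in the closure of any countable subset of $Z$. ∎

Let $Q$ be the set of nonzero, finitely supported vectors in $\ell_1(\omega_1)$ with rational coordinates. Call $V\subset Q$ *escaping* if the ordinals $\min\operatorname{supp}v$, $v\in V$, are unbounded in $\omega_1$.

A sign system is *balanced* if every escaping set $V\subset Q$ which is bounded in $\ell_1(\omega_1)$ contains a sequence converging weak\* to a vector $z$ with

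$$\|z\|_1\le\sup_{v\in V}\|v\|_\infty. \tag{5}$$

The principle ♣ [14] asserts that there are sets $S_\delta\subset\delta$, indexed by the countable limit ordinals, such that each $S_\delta$ is cofinal in $\delta$ and has order type $\omega$, and every uncountable subset of $\omega_1$ contains some $S_\delta$. It follows from Jensen's principle $\diamondsuit$, and so holds in the constructible universe.

**Lemma 6** *Under ♣ there is a balanced sign system.*

*Proof* Enumerate $Q=\{q_\eta:\eta<\omega_1\}$ without repetitions. For a limit ordinal $\delta$, write $S_\delta=\{\eta_0<\eta_1<\cdots\}$ and $v_n^\delta=q_{\eta_n}$. Call $\delta$ *active* if

$$\max\operatorname{supp}v_n^\delta<\min\operatorname{supp}v_{n+1}^\delta\quad\forall n,\qquad \sup_n\max\operatorname{supp}v_n^\delta=\delta.$$

We construct the $s_\alpha$ by recursion, always with $s_\alpha(\alpha)=1$. At a successor step, $s_{\alpha+1}$ extends $s_\alpha$.

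At a limit $\delta$, choose a strictly increasing sequence $(\delta_n)$ cofinal in $\delta$, taking $\delta_n=\max\operatorname{supp}v_n^\delta$ if $\delta$ is active. Put $I_0=[0,\delta_0]$ and $I_n=(\delta_{n-1},\delta_n]$ for $n\ge1$. Define

$$s_\delta=t_ns_{\delta_n}\quad\text{on }I_n,$$

where $t_n:I_n\to\{-1,1\}$ is continuous. Any such choice preserves (3), because an interval $[0,\beta]$ with $\beta<\delta$ meets only finitely many of the clopen sets $I_n$.

If $\delta$ is not active, take $t_n=1$. If it is active, choose $t_n$ so that

$$c_n=\sum_\xi s_\delta(\xi)v_n^\delta(\xi)\qquad\text{satisfies}\qquad |c_n|\le\|v_n^\delta\|_\infty. \tag{6}$$

To do this, assign signs on the finite support of $v_n^\delta$ one at a time, making each new term opposite in sign to the current partial sum. Then extend $t_n$ to be constant on the successive clopen intervals which end at the points of that support. This completes the recursion.

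Let $V\subset Q$ be bounded and escaping. By recursion, choose $q_{\zeta_i}\in V$, $i<\omega_1$, such that

$$\max\{\zeta_i,\max\operatorname{supp}q_{\zeta_i}\}<\min\{\zeta_j,\min\operatorname{supp}q_{\zeta_j}\}\qquad(i<j).$$

Some $S_\delta$ is contained in $\{\zeta_i:i<\omega_1\}$. The displayed inequalities show that $\delta$ is active, and all the $v_n^\delta$ belong to $V$. For $f\in E$,

$$\langle f,v_n^\delta\rangle-c_nf(\delta)=\sum_\xi\bigl(f(\xi)s_\delta(\xi)-f(\delta)\bigr)s_\delta(\xi)v_n^\delta(\xi)\longrightarrow0.$$

Indeed, $fs_\delta$ is continuous at $\delta$ with value $f(\delta)$, the supports tend to $\delta$, and $V$ is bounded. Along a subsequence we have $c_n\to c$, and then $v_n^\delta\to ce_\delta$. By (6), this limit satisfies (5). ∎

We come to the main result. Its proof uses no axiom beyond the existence of the sign system.

**Theorem 3** *Let $E$ be the Banach space of a balanced sign system, which exists under ♣. Then $X=E^*$, with the weak\* topology, has both (KF) and (BS), although its unit ball is not countably tight.*

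*Proof* Weak\* compact sets are norm bounded. After scaling, we may therefore consider only problems with $K\subset B$.

Suppose that a Ky Fan problem $(C,K,\theta)$ has no solution. The sets

$$G(y)=\{x\in K:\theta(x,y)\ge0\},\qquad y\in C,$$

are sequentially closed and have empty intersection.

Let $\Omega$ be the set $B$ with the topology whose closed sets are the weak\* sequentially closed sets. Since $B$ is sequentially compact, $\Omega$ is countably compact. On each metrizable set $B_\alpha$ the two topologies agree, so $B_\alpha$ is compact in $\Omega$.

**Step 1: a uniform radius.** For $r>0$ and $y\in C$, put

$$U_r(y)=B\setminus\bigl(G(y)+rB\bigr).$$

The set $G(y)+rB$ is a sum of two sequentially compact sets, so it is sequentially closed. Thus $U_r(y)$ is open in $\Omega$.

Every $x\in B$ lies outside some $G(y)$. This set is norm closed, so $x\in U_r(y)$ for small $r$. The open sets $\bigcup_{y\in C}U_{1/n}(y)$ therefore form an increasing cover of $\Omega$. By countable compactness, there is $r>0$ such that

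$$T(x)=\{y\in C:x\in U_r(y)\}$$

is nonempty for every $x\in B$. Moreover,

$$T(x)=\{y\in C:\theta(z,y)<0\ \text{ for all }z\in K\text{ with }\|z-x\|_1\le r\},$$

so $T(x)$ is convex. Fix this $r$ and put $\varepsilon=r/4$.

**Step 2: improving points with small coordinates.** Regard $C$ as a subset of $H=\ell_2(\omega_1)$, and let $R$ be the finite set given by Lemma 4. Choose $\alpha_0<\omega_1$ such that $y_0$ and all elements of $R$ vanish beyond $\alpha_0$. The convex set

$$D=\{y\in C:|y(\xi)|\le\varepsilon\ \text{ for all }\xi>\alpha_0\}$$

contains $y_0$ and meets every $T(x)$. In other words, the sets $U_r(y)$ with $y\in D$ cover $\Omega$. For each $\beta<\omega_1$, compactness of $B_\beta$ gives a finite set $F_\beta\subset D$ such that

$$B_\beta\subset\bigcup_{y\in F_\beta}U_r(y). \tag{7}$$

**Step 3: solutions of the finite problems.** Let $\mathcal F$ be the family of finite subsets of $D$ containing $y_0$. For $F\in\mathcal F$, Lemma 1 and the convexity of $D$ give a point

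$$x_F\in D\cap\bigcap_{y\in F}G(y).$$

Take an ultrafilter $\mathcal U$ on $\mathcal F$ containing all the sets $\{F:F\supset F'\}$, $F'\in\mathcal F$. Put

$$m(\gamma)=\lim_{\mathcal U}\sum_{\xi\le\gamma}|x_F(\xi)|\qquad(\gamma<\omega_1).$$

This function is bounded and nondecreasing on $\omega_1$, so it is constant from some $\beta\ge\alpha_0$ on. Hence, for each $\gamma>\beta$, we can choose $F\supset F_\beta$ such that $x^\gamma=x_F$ satisfies

$$\sum_{\beta<\xi\le\gamma}|x^\gamma(\xi)|<\varepsilon.$$

Let $u^\gamma=x^\gamma1_{[0,\beta]}$. Choose $v^\gamma\in Q$, supported in $(\gamma,\omega_1)$, at $\ell_1$-distance less than $\varepsilon$ from $x^\gamma1_{(\gamma,\omega_1)}$. Since $x^\gamma\in D$, we obtain a decomposition

$$x^\gamma=u^\gamma+v^\gamma+w^\gamma,\qquad u^\gamma\in B_\beta,\quad\|v^\gamma\|_\infty\le2\varepsilon,\quad\|w^\gamma\|_1\le2\varepsilon.$$

**Step 4: passage to the limit.** The set $\{v^\gamma:\gamma>\beta\}$ is bounded and escaping. Since the sign system is balanced, there are ordinals $\gamma_n$ such that $v^{\gamma_n}\to v$ with $\|v\|_1\le2\varepsilon$. Passing to a subsequence, we may also assume that $u^{\gamma_n}\to u\in B_\beta$ and $w^{\gamma_n}\to w\in2\varepsilon B$.

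Then $x^{\gamma_n}\to x=u+v+w$, and $\|x-u\|_1\le r$. For every $y\in F_\beta$, the sequentially closed set $G(y)$ contains all the $x^{\gamma_n}$, so it contains $x$. Hence $u\in G(y)+rB$ for every $y\in F_\beta$. This contradicts (7) and proves (KF).

**Step 5: the pseudomonotone case.** By (KF) and Theorem 1, $B$ is convexly tight. Combining (1) with the first assertion of Lemma 5, we obtain:

$$\text{every point in the closure of a convex set }A\subset B\text{ is the limit of a sequence in }A. \tag{8}$$

Let $(C,K,\theta)$ be a Bianchi–Schaible problem with $K\subset B$. The sets

$$A(y)=\{x\in C\cap B:\theta(y,x)\le0\},\qquad y\in C,$$

are convex. By Lemma 1 and compactness, some $x\in K$ belongs to every $\overline{A(y)}$. By (8) and sequential lower semicontinuity at $x$, we have $\theta(y,x)\le0$ for all $y\in C$. Lemma 2 shows that $x$ is a solution. ∎

Weak\* duals of Banach spaces are quasi-complete. Theorems 2 and 3 therefore give the following conclusion. Recall that PFA is consistent relative to the existence of a supercompact cardinal [11].

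**Corollary 1** *If ZFC + PFA is consistent, then the statement*

> *a quasi-complete locally convex space has (KF) if and only if all its compact subsets are sequential*

*is independent of ZFC. The same is true with (BS) in place of (KF). Both statements remain independent when restricted to weak\* duals of Banach spaces.*

From (8), Lemma 5 and Pol's characterization we also obtain the example announced in the introduction.

**Corollary 2** *Under ♣ there is an isometric predual of $\ell_1(\omega_1)$ which has property (C) and whose dual ball is not weak\* countably tight. In its dual, every point in the weak\* closure of a bounded convex set is even the weak\* limit of a sequence from that set.*

By [13], no such space exists under PFA.

## 4 A penalty function method for bilevel equilibrium problems

Let $\phi,\psi:C\times C\to\mathbb R$ vanish on the diagonal, and let $S(C,\psi)$ be the solution set of (EP) for $\psi$. The bilevel problem is

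$$\text{find }x^*\in S(C,\psi)\text{ such that }\phi(x^*,y)\ge0\quad\forall y\in S(C,\psi). \tag{BEP}$$

With the existence results above, the argument of [1, Theorem 3] carries over to infinite dimensions.

**Theorem 4** *Let $C\subset X$ be convex, let $K\subset C$ be compact, and let $y_0\in K$. Suppose that $K$ is sequential or that $X$ is a space as in Theorem 3. Assume that*

1. *$\psi$ is pseudomonotone, and $\phi$ is strictly pseudomonotone, that is, $\phi(x,y)\ge0$ implies $\phi(y,x)<0$ for $x\ne y$;*
2. *$\phi$ and $\psi$ are convex in the second variable;*
3. *$\phi$ and $\psi$ are sequentially upper semicontinuous in the first variable on $K$ with respect to $C$;*
4. *$\phi(x,y_0)<0$ and $\psi(x,y_0)\le0$ for all $x\in C\setminus K$.*

*Then $S(C,\psi+\epsilon\phi)\ne\emptyset$ for every $\epsilon>0$, and (BEP) has a unique solution $x^*$. If $\epsilon_n>0$, $\epsilon_n\to0$ and $x_n\in S(C,\psi+\epsilon_n\phi)$, then $x_n\to x^*$.*

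*Proof* Each $(C,K,\psi+\epsilon\phi)$ is a Ky Fan problem. It is solvable by Proposition 1 or Theorem 3, and its solutions lie in $K$. In both cases $K$ is sequentially compact. Let $x\in K$ be the limit of a subsequence of $(x_n)$, which we do not relabel.

For $y\in C$, the sequence $\phi(x_n,y)$ is bounded above by assumption 3. Passing to the upper limit in

$$\psi(x_n,y)+\epsilon_n\phi(x_n,y)\ge0$$

gives $\psi(x,y)\ge0$. Thus $x\in S(C,\psi)$.

For $y\in S(C,\psi)$, pseudomonotonicity gives $\psi(x_n,y)\le0$. Hence $\phi(x_n,y)\ge0$, and so $\phi(x,y)\ge0$. Therefore $x$ solves (BEP), and strict pseudomonotonicity makes this solution unique. Every subsequence of the original sequence has a further subsequence converging to it, so the whole sequence converges. ∎

In conclusion, the Fréchet–Urysohn property used in [1] can always be replaced by sequentiality of the coercivity set. For quasi-complete locally convex spaces, whether this replacement is optimal depends on the axioms of set theory. In ZFC alone we have a sufficient condition, sequentiality, and a necessary one, convex tightness. We have not obtained an intrinsic characterization of (KF) valid in ZFC, and we do not know whether ZFC proves that (KF) and (BS) are equivalent.
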